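# ON THE FAILURE OF ISHIKAWA'S THEOREM FOR CONTINUOUS PSEUDOCONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishikawa's two-step iteration, with suitable prescribed parameters, converges for every Lipschitz pseudocontractive self-mapping of a compact convex subset of a Hilbert space. We show that continuity cannot replace the Lipschitz condition. In fact, every prescribed choice of parameters $0\le\alpha_n\le\beta_n\le1$ fails for some continuous pseudocontraction of a compact convex subset of $\ell^2$. When $\beta_n$ decreases to zero, we also find the exact convergence criterion for moduli of continuity of Hölder type. For $\nu$-Hölder mappings, $0<\nu<1$, it reads $\sum\alpha_n\beta_n=\infty$ and $\sum\alpha_n\beta_n^{(1+\nu)/(1-\nu)}<\infty$, and it is necessary already in $\mathbb R^3$.

2020 *Mathematics Subject Classification.* 47H05, 47H10, 47J25, 47J26.

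*Key words and phrases.* Ishikawa iteration, pseudocontractive mapping, monotone mapping, fixed point, self-adaptive rule.

## 1. Introduction

Let $K$ be a nonempty compact convex subset of a real Hilbert space $\mathcal H$, and let $\varphi:K\to K$ be continuous and pseudocontractive. By Schauder's theorem, the fixed point set $Fix(\varphi)$ is nonempty. We ask whether a fixed point is reached by the iteration
$$y_n=(1-\beta_n)x_n+\beta_n\varphi(x_n),\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_n\varphi(y_n),\tag{1.1}$$
where $0\le\alpha_n\le\beta_n\le1$.

**Special Cases.** (i) Ishikawa [7] prescribed the parameters in advance, subject to
$$\lim_{n\to\infty}\beta_n=0,\qquad\sum_n\alpha_n\beta_n=\infty,\tag{1.2}$$
and proved convergence when $\varphi$ is Lipschitz.

(ii) Zhang [12] used (1.1) inside an algorithm for split fixed point and variational inclusion problems with merely continuous pseudocontractions. There $\alpha_n=\beta_n/2$, and $\beta_n$ is found by a line search.

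The comparison raises a basic question. Is a self-adaptive rule really needed for continuous mappings, or is the Lipschitz condition in Ishikawa's theorem superfluous? Several results suggest the second answer. Under (1.2), continuity suffices on an interval (Rhoades [10]), when $Fix(\varphi)$ is finite (Liu [8]), and when the iterates happen to satisfy $\sum\alpha_n\beta_n\|\varphi(x_n)-\varphi(y_n)\|^2<\infty$ (Chidume and Moore [3]). The counterexample of Chidume and Mutangadura [4] concerns Mann's one-step iteration. As far as we know, the general continuous case of (1.1) has remained undecided.

We settle it in the negative and measure how much regularity is needed.

- For **every** prescribed choice $0\le\alpha_n\le\beta_n\le1$, the iteration fails for some continuous pseudocontraction of a compact convex subset of $\ell^2$ (Theorem 3.2). Nothing else is assumed about the sequences.
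- If $\beta_n$ decreases to zero, two series conditions are necessary and sufficient for convergence on the class with a given modulus of Hölder type (Theorem 3.3). The counterexamples lie in $\mathbb R^3$.
- Ishikawa's theorem becomes false in $\mathbb R^3$ if the Lipschitz condition is weakened to any concave modulus $\omega$ with $\omega(r)/r\to\infty$ as $r\to0$ (Corollary 3.5).

The line search of [12] does make (1.1) converge on compact sets (Proposition 3.7). Thus no prescribed parameters $\alpha_n\le\beta_n$ can take its place. Our negative results concern (1.1) itself, and not anchored schemes such as Bruck's [2].

Some ingredients are familiar. Designing an orbit first and extending it to a mapping afterwards is the method of [6]; see also [1]. The use of fresh orthogonal directions is standard in lower bounds [9], and one of our fields is modelled on the saddle operators of [11]. The main work is to turn small overshoots across the fixed point set into an unending drift along it, for arbitrary parameters.

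## 2. Notations and Lemmas

For $x,y\in\mathcal H$ and $\lambda\in\mathbb R$,
$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2.\tag{2.1}$$

A subset of $\mathcal H\times\mathcal H$ is *monotone* if $\langle a-\tilde a,q-\tilde q\rangle\ge0$ for any two of its elements $(q,a)$ and $(\tilde q,\tilde a)$. A mapping is monotone if its graph is. A mapping $\varphi$ is *pseudocontractive* if $I-\varphi$ is monotone, or equivalently if
$$\|\varphi(x)-\varphi(y)\|^2\le\|x-y\|^2+\|(I-\varphi)x-(I-\varphi)y\|^2.\tag{2.2}$$
We write $proj_C$ for the metric projection onto a closed convex set $C$. It is nonexpansive, so $I-proj_C$ is monotone.

**Lemma 2.1** ([7]). *Let $\varphi$ be pseudocontractive, $p\in Fix(\varphi)$ and $0\le\alpha_n\le\beta_n\le1$. Then (1.1) implies*
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\alpha_n\beta_n(1-2\beta_n)\|x_n-\varphi(x_n)\|^2+\alpha_n\beta_n\|\varphi(x_n)-\varphi(y_n)\|^2.$$

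*Proof.* Put $R=\|x_n-\varphi(x_n)\|$. By (2.1) and (2.2),
$$\begin{aligned}
\|y_n-p\|^2&\le\|x_n-p\|^2+\beta_n^2R^2,\\
\|y_n-\varphi(y_n)\|^2&=(1-\beta_n)\|x_n-\varphi(y_n)\|^2+\beta_n\|\varphi(x_n)-\varphi(y_n)\|^2-\beta_n(1-\beta_n)R^2,\\
\|x_{n+1}-p\|^2&\le(1-\alpha_n)\|x_n-p\|^2+\alpha_n\|y_n-p\|^2+\alpha_n\|y_n-\varphi(y_n)\|^2\\
&\qquad-\alpha_n(1-\alpha_n)\|x_n-\varphi(y_n)\|^2.
\end{aligned}$$
Insert the first two relations into the third and use $\alpha_n\le\beta_n$. □

**Lemma 2.2** ([5]). *Let $C\subset\mathcal H$ be nonempty, compact and convex. Let $M\subset C\times\mathcal H$ be monotone and $h:C\to\mathcal H$ continuous. Then $M\cup\{(a,h(a))\}$ is monotone for some $a\in C$.*

**Lemma 2.3.** *Let $\{q_i\}\subset\mathcal H$ be a relatively compact sequence and let $a_i\to0$. Suppose there are numbers $\delta_i>0$ such that*
$$\langle a_i-a_j,q_i-q_j\rangle\ge\delta_i\quad\text{whenever }j\ne i.$$
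*Then there are a compact convex set $K\supset\{q_i\}$ and a continuous pseudocontraction $\varphi:\mathcal H\to K$ with $\varphi(q_i)=q_i-a_i$ for all $i$.*

*Proof.* The closed convex hulls $K_0$ of $\{q_i\}$ and $C$ of $\{a_i\}$ are compact, and $0\in C$. Fix $D>\sup_i\|a_i\|$ and set
$$\eta(t)=\inf_i\Big\{\frac{\delta_i}{4D^2}+\max\{t-\|a_i\|,0\}\Big\},\qquad G(a)=\eta(\|a\|)a.$$
The function $\eta$ is Lipschitz and nondecreasing. It is positive for $t>0$, because only finitely many $\|a_i\|$ exceed $t/2$. The identity
$$2\langle Ga-Gb,a-b\rangle=\big(\eta(\|a\|)+\eta(\|b\|)\big)\|a-b\|^2+\big(\eta(\|a\|)-\eta(\|b\|)\big)\big(\|a\|^2-\|b\|^2\big)$$
shows that $G$ is strictly monotone. Since $\|Ga_i\|\le\delta_i/(4D)$, we have
$$\langle Ga_i-Ga_j,a_i-a_j\rangle\le(\delta_i+\delta_j)/2.$$
Hence the pairs $(a_i,q_i-Ga_i)$ form a monotone set. By Zorn's lemma it lies in a set $M$ that is maximal among monotone subsets of $C\times\mathcal H$. Such a set is closed.

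Given $x\in\mathcal H$, Lemma 2.2 and maximality yield $a\in C$ with $(a,x-Ga)\in M$. If $\tilde a$ corresponds to $\tilde x$ in this way, then
$$\langle a-\tilde a,x-\tilde x\rangle\ge\langle a-\tilde a,Ga-G\tilde a\rangle.$$
So $a=:\psi(x)$ is unique, $\psi$ is monotone, and $\psi(q_i)=a_i$. The mapping $\psi$ has closed graph and values in a compact set, so it is continuous. Take $\varphi=proj_{K_0}-\psi$ and $K=K_0-C$. □

Let $\omega:[0,\infty)\to[0,\infty)$ vanish exactly at $0$. We call $\omega$ a *modulus of Hölder type* if

- $\omega(r)/r^\nu$ is nondecreasing for some $\nu\in(0,1)$, and
- $g(r):=\omega(r)/r$ is nonincreasing and tends to $0$ as $r\to\infty$.

Such a function is continuous and increasing. A mapping is *of class $C^\omega$* if $\|\varphi(x)-\varphi(y)\|\le L\omega(\|x-y\|)$ for some $L>0$. On bounded sets this class contains all Lipschitz mappings. For $b>0$ put
$$\rho(b)=\max\{r\ge0:\ b\,\omega(r)\ge r\}.\tag{2.3}$$
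Then $\rho$ is nondecreasing and $b\,\omega(\rho(b))=\rho(b)$. We identify $\mathbb C$ with the Euclidean plane.

**Lemma 2.4.** *Let $\omega$ be of Hölder type. Define $W(z)=g(|z|)z$ on $\mathbb C$, with $W(0)=0$. If $r=|z|\ge|\tilde z|$ and $r>0$, then*
$$\langle Wz-W\tilde z,z-\tilde z\rangle\ge\nu g(r)|z-\tilde z|^2,\qquad|Wz-W\tilde z|\le3g(r)|z-\tilde z|\le6\omega(|z-\tilde z|).$$

*Proof.* Write $z=re$ and $\tilde z=\tilde r\tilde e$ with unit vectors $e,\tilde e$. From $g(r)\tilde r\le\omega(\tilde r)\le(\tilde r/r)^\nu\omega(r)$ we get
$$\nu g(r)(r-\tilde r)\le\omega(r)-\omega(\tilde r)\le g(r)(r-\tilde r).$$
The first assertion follows from $|z-\tilde z|^2=(r-\tilde r)^2+r\tilde r|e-\tilde e|^2$ and
$$\langle Wz-W\tilde z,z-\tilde z\rangle=(\omega(r)-\omega(\tilde r))(r-\tilde r)+\tfrac12\big(\omega(r)\tilde r+\omega(\tilde r)r\big)|e-\tilde e|^2.$$
For the second, use $|Wz-W\tilde z|\le\omega(r)-\omega(\tilde r)+\omega(r)|e-\tilde e|$, together with $r|e-\tilde e|\le2|z-\tilde z|$ and $r\ge|z-\tilde z|/2$. □

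## 3. Iterative method and convergence results

We work under two conditions.

(Con 1): $K$ is a nonempty compact convex subset of a real Hilbert space, and $\varphi:K\to K$ is continuous and pseudocontractive.

(Con 2): The sequences $\{\alpha_n\}$ and $\{\beta_n\}$ are given in advance, and $0\le\alpha_n\le\beta_n\le1$.

**Algorithm 3.1.** *Choose $x_0\in K$. For $n=0,1,\dots$, perform two steps.*

*Step 1. Form $y_n=(1-\beta_n)x_n+\beta_n\varphi(x_n)$.*

*Step 2. Form $x_{n+1}=(1-\alpha_n)x_n+\alpha_n\varphi(y_n)$.*

With $u_n=(I-\varphi)x_n$ and $w_n=(I-\varphi)y_n$, these steps read
$$y_n=x_n-\beta_nu_n,\qquad x_{n+1}=x_n-\alpha_n(w_n+\beta_nu_n).\tag{3.1}$$

**Theorem 3.2.** *For any sequences satisfying (Con 2), there are $K\subset\ell^2$ and $\varphi$ satisfying (Con 1), and $x_0\in K$, such that Algorithm 3.1 does not converge to a fixed point. If $\sum\alpha_n\beta_n=\infty$, they can be chosen so that $\|x_n-\varphi(x_n)\|\to0$ while $\{x_n\}$ has two distinct cluster points.*

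*Proof.* Suppose first that $\sum\alpha_n\beta_n<\infty$. As in [4], a rotation suffices. Let $\mathbb D\subset\mathbb C$ be the closed unit disc, and put
$$K=2\mathbb D,\qquad\varphi(z)=proj_{\mathbb D}(z)-\tfrac i2z.\tag{3.2}$$
This Lipschitz mapping satisfies (Con 1). While $x_n,y_n\in\mathbb D$, we have
$$x_{n+1}=\big(1-\tfrac14\alpha_n\beta_n-\tfrac i2\alpha_n(1+\beta_n)\big)x_n.$$
The factor has modulus between $1-\alpha_n\beta_n/4$ and $1+\alpha_n\beta_n$. For small $x_0\ne0$, all $x_n,y_n$ therefore stay in $\mathbb D$, and $|x_n-\varphi(x_n)|=|x_n|/2$ stays away from $0$.

From now on $\sum\alpha_n\beta_n=\infty$. Steps with $\alpha_n=0$ do not move $x_n$, so we delete them and assume $\alpha_n>0$.

**Part 1. Reduction to monotone data.** It suffices to find sequences in a separable Hilbert space $\mathcal H_0$ that satisfy (3.1) and have these properties:

(a) the pairs $(x_n,u_n)$ and $(y_n,w_n)$, $n\ge0$, form a monotone set;

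(b) $u_n\to0$ and $w_n\to0$;

(c) $\{x_n\}$ is relatively compact and has two distinct cluster points.

Here a point may occur several times with different values.

To see this, run (1.1) from $1$ for the mapping $c\mapsto(1-\lambda)c$ on $\mathbb R$, where $0<\lambda<1$. The resulting points are
$$c_n'=(1-\beta_n\lambda)c_n,\qquad c_{n+1}=\big[1-\alpha_n+\alpha_n(1-\lambda)(1-\beta_n\lambda)\big]c_n.$$
They are positive and tend to $0$. As polynomials in $\lambda$, $c_n$ and $c_n'$ have degrees $2n$ and $2n+1$. So we can choose $\lambda$, outside a countable set, for which all these numbers are distinct. Each is then at a positive distance from the others.

Now consider, in $\mathcal H_0\oplus\mathbb R$, the pairs
$$\big((x_n,c_n),(u_n,\lambda c_n)\big),\qquad\big((y_n,c_n'),(w_n,\lambda c_n')\big).$$
The new coordinate adds $\lambda|c-\tilde c|^2$ to each monotonicity inequality, so Lemma 2.3 applies. The mapping it provides has Ishikawa iterates $(x_n,c_n)$, as required.

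**Part 2. Excursions.** An *excursion* on the steps $j,\dots,k$ is a finite solution of (3.1) in $\mathbb R\times\mathbb R^2$ with the following properties.

- It starts at $x_j=(s,0)$ and ends at some $x_{k+1}=(s^+,p)$.
- The first coordinates of all its points $x_n,y_n$ lie in $[-1,1]$.
- The pairs $(x_n,u_n)$ and $(y_n,w_n)$, together with
$$((\sigma,0),0),\qquad((\sigma,p),0)\qquad(-1\le\sigma\le1),\tag{3.3}$$
form a monotone set.

We say that it leads from level $s$ to level $s^+$, with *residue* $p$. Its *size* is the largest norm among the $u_n$, the $w_n$ and the $\mathbb R^2$-components of the $x_n$. The choice $u_n=w_n=0$ gives a trivial excursion, so we can always wait. A *chain* is a succession of excursions, each starting at the step and the level where its predecessor stops.

**Claim.** *There is an absolute constant $C$ with the following property. For every $\varepsilon\in(0,10^{-3}]$, every index $N$ and every $s\in[-1,0]$, some finite chain starting at step $N$ leads from $s$ into $[\frac14,1]$. Its excursions have size at most $C\varepsilon$, and their residues satisfy $\sum|p|^2\le C\varepsilon$.*

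Assume the Claim. By reflection we can also pass from $[0,1]$ into $[-1,-\frac14]$. Start at level $0$ and alternate the two directions, using $\varepsilon=10^{-3}2^{-l}$ in the $l$th passage. This gives an infinite chain whose sizes tend to $0$ and whose residues satisfy $\sum|p_i|^2<\infty$.

Let $\mathcal H_0=\mathbb R\oplus V_1\oplus V_2\oplus\cdots$, where each $V_i$ is a copy of $\mathbb R^2$. Place the $i$th excursion in $\mathbb R\oplus V_i$, and translate its points by $p_1+\dots+p_{i-1}$. Then (3.1) holds for all $n$, and (b) is clear. The component of $x_n$ orthogonal to $\mathbb R$ converges to $\sum p_i$. The first coordinate is infinitely often at least $\frac14$ and infinitely often at most $-\frac14$. This gives (c).

For (a), take $(q,a)$ from excursion $i$ and $(\tilde q,\tilde a)$ from excursion $m>i$. The projection of $\tilde q$ onto $\mathbb R\oplus V_i$ has the form $(\sigma,p_i)$, so $\langle a,q-\tilde q\rangle\ge0$ by (3.3). The projection of $q$ onto $\mathbb R\oplus V_m$ has the form $(\sigma,0)$, so $\langle\tilde a,\tilde q-q\rangle\ge0$. Adding these proves (a).

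**Part 3. Proof of the Claim.** Call a real sequence $\{b_n\}$ *slow* if $|b_{n+1}-b_n|\le5\alpha_n$ for all $n$. We distinguish three cases. In the first two, the last coordinate of $\mathbb R\times\mathbb R^2$ is zero and is omitted.

**Case 1: $\sum\alpha_n\beta_n^2=\infty$.** Take
$$x_n=(s,0),\quad u_n=(0,\varepsilon),\quad y_n=(s,-\varepsilon\beta_n),\quad w_n=(-\tfrac12\varepsilon^2\beta_n^2,-\varepsilon\beta_n).$$
Then $x_{n+1}=(s+\frac12\varepsilon^2\alpha_n\beta_n^2,0)$ and $\langle u_n-w_n,x_n-y_n\rangle\ge0$. For $|s|,|\sigma|\le1$,
$$\langle u_n,x_n-(\sigma,0)\rangle=0,\qquad\langle w_n,y_n-(\sigma,0)\rangle=\varepsilon^2\beta_n^2\big(1-\tfrac12(s-\sigma)\big)\ge0.$$
So this is a one-step excursion with residue $0$. Repeat it until the level first reaches or exceeds $\frac14$.

In the remaining cases $\sum\alpha_n\beta_n^2<\infty$. Since $\alpha_n^3\le\alpha_n\beta_n^2$, this gives
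$$\alpha_n\to0,\qquad\sum_{n:\ \beta_n>c}\alpha_n<\infty\quad\text{for every }c>0.\tag{3.4}$$

**Case 2: $\sum\alpha_n|\beta_n-b_n|=\infty$ for every slow sequence.** Here one long excursion suffices.

Let $\theta(s)=2+\min\{s,\frac12\}$ for $s\ge-1$, with right derivative $\theta'$. For $\delta\ge0$, let $\chi_\delta$ equal $\varepsilon$ on $[0,\infty)$, $0$ on $[-\delta,0)$, and $-\varepsilon$ on $(-\infty,-\delta)$. Define
$$S_\delta(s,t)=\chi_\delta\big(t/\theta(s)\big)\,\big(-\theta'(s)t,\ \theta(s)\big)+\big(0,\chi_\delta(t)\big).$$

This field is monotone. That is clear for the second summand. Let $a$ be the first summand at $q=(s,t)$, and let $\chi=\chi_\delta(t/\theta(s))$. Since $\chi t\ge0$ and $\theta$ is concave, every $\tilde q=(\tilde s,\tilde t)$ satisfies
$$\langle a,q-\tilde q\rangle=\chi t\big[\theta(s)+\theta'(s)(\tilde s-s)\big]-\chi\theta(s)\tilde t\ \ge\ \chi\,\theta(s)\theta(\tilde s)\Big(\frac t{\theta(s)}-\frac{\tilde t}{\theta(\tilde s)}\Big).$$
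Add the symmetric inequality and use that $\chi_\delta$ is nondecreasing.

Run (3.1) from $x_N=(s,0)$ with $u_n=S_\delta(x_n)$ and $w_n=S_\delta(y_n)$. Write $x_n=(s_n,t_n)$ and $y_n=(s_n',t_n')$. The second component of $S_\delta$ has modulus at most $4\varepsilon$, and its product with $t$ is nonnegative. Thus $|t_{n+1}-t_n|\le8\varepsilon\alpha_n$. If $|t_n|>4\varepsilon$, then $t_n'$ has the sign of $t_n$, and so $|t_{n+1}|\le|t_n|$. Consequently
$$|t_n|\le12\varepsilon,\quad|t_n'|\le16\varepsilon,\quad0\le s_n'-s_n\le12\varepsilon^2,\quad0\le s_{n+1}-s_n\le28\varepsilon^2\alpha_n.$$
The last two differences vanish once $s_n\ge\frac12$. So all first coordinates stay in $[-1,1]$.

First take $\delta=0$, and suppose that $s_n<\frac14$ for all $n\ge N$. Put $b_n=|t_n|/(\varepsilon(s_n+3))$ for $n\ge N$, and $b_n=0$ for $n<N$. This sequence is slow, because
$$|b_{n+1}-b_n|\le4\alpha_n+84\varepsilon^2\alpha_n.$$
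Moreover, $s_n'<\frac12$ and $|t_n'|=\varepsilon(s_n+3)|b_n-\beta_n|$. Hence
$$s_{n+1}-s_n\ge\varepsilon\alpha_n|t_n'|\ge2\varepsilon^2\alpha_n|b_n-\beta_n|.$$
The right side is not summable, a contradiction. So $s_{N'}\ge\frac14$ for some $N'$.

Choose $\delta>0$ so small that no $t_n$ or $t_n'$ with $N\le n\le N'$ lies in $[-3\delta,0)$. The orbits of $S_0$ and $S_\delta$ then agree up to step $N'$.

We show that the orbit of $S_\delta$ enters the strip $-\delta\le t<0$. Suppose it does not. Since $t_{n+1}-t_n\to0$, it eventually stays on one side of the strip. If $4\varepsilon\beta_n\le\delta$, then $y_n$ is not on the opposite side, so $t_n$ moves toward the strip by at least $\varepsilon\alpha_n\beta_n$. By (3.4), these moves have infinite sum, while all other moves have finite total length. This is impossible.

Stop at the first entry. The field $S_\delta$ vanishes on the strip, so the pairs (3.3) lie in the closure of its graph. We have obtained an excursion of size at most $12\varepsilon$ that ends at a level in $[\frac14,1]$.

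**Case 3: $\sum\alpha_n|\beta_n-b_n|<\infty$ for some slow sequence.** Here we use many short excursions.

*Choice of windows.* Increase $N$, by waiting, so that $\alpha_n<\frac12$ for $n\ge N$. Put $\tau_n=\sum_{i<n}\alpha_i$. For large $k$, let $j(k)$ be the largest $j<k$ with $\tau_k-\tau_j\ge\alpha_k/40$. Note that $j(k)\to\infty$. The *window* of $k$ consists of the steps $j(k),\dots,k$. Call $k$ *regular* if
$$j(k)\ge N,\qquad\beta_k\le\varepsilon/2,\qquad|\beta_k-b_k|\le\beta_k/2.$$
By (3.4) and the hypothesis of this case, $\sum\alpha_k\beta_k$ diverges over the regular indices.

Go through the regular indices in nonincreasing order of $\alpha_k$. Select $k$ if $J_k=[\tau_k-\alpha_k,\tau_k+\alpha_k]$ misses all previously selected intervals. If $k<k'$ are selected, then $\tau_{k'}-\tau_{k+1}>\alpha_{k'}$, so their windows are disjoint.

Each regular $n$ can be assigned to a selected $k$ with $\alpha_n\le\alpha_k$ and $|\tau_n-\tau_k|\le2\alpha_k$. Then
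$$\beta_n\le2b_n\le2(b_k+10\alpha_k)\le23\beta_k.$$
The $\alpha_n$ assigned to $k$ have sum at most $5\alpha_k$. Hence $\sum\alpha_k\beta_k$ diverges over the selected indices.

For selected $k$, call a step $n\in[j(k),k)$ *short* if $\beta_n<\beta_k/40$, and *long* otherwise. Let $U_k$ be the sum of $\alpha_n$ over the short steps. A short step satisfies $\tau_k-\tau_n\le\alpha_n+\alpha_k/40\le\beta_k/20$, and therefore
$$b_n-\beta_n\ge\big(\tfrac12-\tfrac14-\tfrac1{40}\big)\beta_k\ge\beta_k/5.$$
It follows that $\sum U_k\beta_k<\infty$. Call a selected window *good* if $U_k\le\alpha_k/80$. Then
$$\sum_{k\text{ good}}\alpha_k\beta_k=\infty.\tag{3.5}$$

*The field of a good window.* Fix a good window $j,\dots,k$, entered at a level in $[-1,\frac14)$. Put
$$T=\tau_k-\tau_j,\qquad d=\beta_k/160,\qquad\mu=10^{-5}\varepsilon\alpha_k/T\le4\cdot10^{-4}\varepsilon.$$
The $\alpha_n$ of the long steps have sum at least $T/2$.

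We use scaled coordinates. The point $(s,\varepsilon t,\varepsilon v)$ is written $(s,t,v)$, and the value $(\varepsilon^2a_0,\varepsilon a_1,\varepsilon a_2)$ is written $(a_0,a_1,a_2)$. Monotonicity is unaffected. So is (3.1), except that increments of $s$ acquire the factor $\varepsilon^2$.

Let $f(t)=1$ for $t\ge0$, $f(t)=0$ for $-d<t<0$, and $f(t)=t$ for $t\le-d$. Define
$$S(s,t,v)=(0,f(t),0)-\mu\,\mathbf 1_{\{ds+t\le-2d\}}\,(d,1,0).$$
Each summand has the form $h(\langle e,q\rangle)e$ with $h$ nondecreasing, so $S$ is monotone. It vanishes when $|s|\le1$ and $-d<t<0$.

*The steps $j\le n<k$.* Start with $t_j=v_j=0$, and use $u_n=S(x_n)$ and $w_n=S(y_n)$. The level is nondecreasing and rises by at most $\varepsilon^2\mu dT<\frac12$. We maintain $v_n=0$ and
$$0\le t_n\le\mu(\tau_n-\tau_j)\le\varepsilon\alpha_k<d.\tag{3.6}$$
Under (3.6), $u_n=(0,1,0)$ and $y_n=(s_n,t_n-\beta_n,0)$. There are two possibilities.

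If $t_n-\beta_n\le-d$, then $t_{n+1}$ equals $(1-\alpha_n)t_n$ or $(1-\alpha_n)t_n+\alpha_n\mu$, and (3.6) persists. Every long step is of this kind, with $t_n-\beta_n\le-3d$. It therefore raises the level by $\varepsilon^2\mu d\alpha_n$.

If $t_n-\beta_n>-d$, then $\beta_n<2d$ and the step is short. Here
$$t_{n+1}=t_n-\alpha_nf(t_n-\beta_n)-\alpha_n\beta_n\in[-\alpha_n\beta_n,\,t_n],$$
because $f(t_n-\beta_n)=1$ forces $t_n\ge\beta_n\ge\alpha_n$. If $t_{n+1}\ge0$, then (3.6) persists. Otherwise $-d<t_{n+1}<0$. We then end the current excursion, which is permitted because the pairs (3.3) lie in the closure of the graph of $S$. A new excursion starts at step $n+1$ with $t_{n+1}=0$, restoring (3.6). The residues created in this way have total length at most $2dU_k\le\varepsilon\alpha_k$.

*The step $k$.* We close the current excursion by using the third coordinate. Put
$$u_k=(0,1,1),\qquad y_k=(s_k,t_k-\beta_k,-\beta_k),\qquad w_k=(0,\varepsilon,-\varepsilon).$$
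The residue is
$$p=\big(t_k-\alpha_k(\varepsilon+\beta_k),\ \alpha_k(\varepsilon-\beta_k)\big).$$
Its first entry lies in $(-d,0)$, and $|p|\le2\varepsilon\alpha_k$. So the earlier pairs of this excursion and the pairs (3.3) all lie in the closure of the graph of $S$. Only the two new pairs need checking.

Since $u_k\perp w_k$, we have
$$\langle u_k-w_k,x_k-y_k\rangle=2\beta_k,\quad\langle u_k,x_k-(\sigma,p)\rangle=2\alpha_k\beta_k,\quad\langle w_k,y_k-(\sigma,p)\rangle=2\varepsilon^2\alpha_k.$$
Every remaining pair has the form $q=(\sigma,t,0)$, $a=(a_0,a_1,0)$. For it,
$$\langle u_k-a,x_k-q\rangle=\langle S(x_k)-a,x_k-q\rangle\ge0.$$
It remains to consider
$$E:=\langle w_k-a,y_k-q\rangle=\varepsilon(t_k-t)-a_1(t_k-\beta_k-t)-a_0(s_k-\sigma).$$
There are three possibilities.

- If $a=0$, then $t\le0$, and $E\ge0$.
- If $a=(0,1,0)$, then $t\ge0$, and $E=\beta_k-(1-\varepsilon)(t_k-t)\ge0$ by (3.6).
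- Otherwise $t\le-d$, $0\le-a_1\le|t|+\mu$ and $|a_0|\le\mu d$. Thus
$$E\ge\varepsilon|t|-(|t|+\mu)\beta_k-2\mu d\ge d\big(\tfrac\varepsilon2-162\mu\big)\ge0.$$

So we have an excursion.

*Conclusion.* Return to the original coordinates, and put $\kappa=10^{-5}/160$. The window raises the level by an amount between $\frac12\kappa\varepsilon^3\alpha_k\beta_k$ and $\kappa\varepsilon^3\alpha_k\beta_k$. Its excursions have size at most $3\varepsilon$, and their squared residues sum to at most $5\varepsilon^4\alpha_k\beta_k$.

Use the good windows in increasing order, waiting between them, until one ends at a level of at least $\frac14$. This happens by (3.5). The total rise is at most $2$, so $\sum|p|^2\le20\varepsilon/\kappa$. The Claim and the theorem follow. □

We now fix the modulus of continuity. Recall the function $\rho$ from (2.3).

**Theorem 3.3.** *Let $\omega$ be a modulus of Hölder type. Assume (Con 2) and $0<\beta_n\to0$. Consider the conditions*
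$$\sum_n\alpha_n\beta_n=\infty,\qquad\sum_n\frac{\alpha_n}{\beta_n}\,\rho(L\beta_n)^2<\infty\quad\text{for every }L>0.\tag{3.7}$$

(i) *If (3.7) holds, then Algorithm 3.1 converges to a fixed point whenever (Con 1) holds and $\varphi$ is of class $C^\omega$.*

(ii) *If $\{\beta_n\}$ is nonincreasing and (3.7) fails, then there are $K\subset\mathbb R^3$, a mapping $\varphi$ of class $C^\omega$ satisfying (Con 1), and $x_0\in K$, for which Algorithm 3.1 does not converge to a fixed point.*

*Proof.* (i) This part follows the arguments of [7, 3]. Let $L$ be a constant for $\varphi$ in the class $C^\omega$. Put $R_n=\|x_n-\varphi(x_n)\|$ and $\rho_n=\rho(2L\beta_n)$, so that $\|x_n-y_n\|=\beta_nR_n$.

If $\beta_nR_n>\rho_n$, then $L\omega(\beta_nR_n)\le R_n/2$. Otherwise $L\omega(\beta_nR_n)\le\rho_n/(2\beta_n)$. For $\beta_n\le\frac18$ and $p\in Fix(\varphi)$, Lemma 2.1 gives
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tfrac12\alpha_n\beta_nR_n^2+\frac{\alpha_n}{4\beta_n}\rho_n^2.$$
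Hence $\lim\|x_n-p\|$ exists for every fixed point $p$, and $\liminf R_n=0$. By compactness a subsequence converges to a fixed point. The whole sequence then does so.

(ii) If $\sum\alpha_n\beta_n<\infty$, use (3.2). Otherwise fix $L$ for which the second series diverges, and put $r_n=\rho(L\beta_n)$. These numbers are nonincreasing, so divergence forces them all to be positive. Thus $g(r_n)=1/(L\beta_n)$, and $g(r)\to\infty$ as $r\to0$.

*A planar orbit that stays away from zero at the scale $r_n$.* Choose $\delta\in(0,\frac13)$ with $\gamma|1-\gamma|^\nu<1-3\delta$ for $0\le\gamma\le1+\delta$. Then choose $\vartheta>0$ so small that
$$\gamma|1-\gamma e^{i\vartheta}|^\nu\le1-3\delta\qquad(0\le\gamma\le1+\delta),$$
and also $2\cos\vartheta\ge1+\delta$, $(1+\delta)\cos2\vartheta>1$ and $\nu\cos\vartheta-3\sin\vartheta\ge\nu/2$.

Put $\psi_0=2Le^{i\vartheta}W$. By Lemma 2.4, $\psi_0$ is of class $C^\omega$, and
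$$\langle\psi_0z-\psi_0\tilde z,z-\tilde z\rangle\ge L\nu g(r)|z-\tilde z|^2,\qquad r=\max\{|z|,|\tilde z|\}>0.\tag{3.8}$$
Choose $R_0$ with $2Lg(R_0)\le1$. Then $|z-\psi_0z|\le|z|$ for $|z|\ge R_0$. So $I-\psi_0$ maps the disc $R\mathbb D$ into itself, where $R=R_0+2L\omega(R_0)$.

Let $z_n,z_n'$ be the points $x_n,y_n$ of Algorithm 3.1 for $I-\psi_0$. For $z_n\ne0$, put $\gamma_n=2L\beta_ng(|z_n|)$. Then
$$z_n'=(1-\gamma_ne^{i\vartheta})z_n,\qquad|z_n'|\ge|z_n|\sin\vartheta,\tag{3.9}$$
$$\frac{z_{n+1}}{z_n}=1-\alpha_n\Big[2Lg(|z_n'|)\big(e^{i\vartheta}-\gamma_ne^{2i\vartheta}\big)+\gamma_ne^{i\vartheta}\Big].$$
If $\gamma_n\ge1+\delta$, the bracket has real part at most
$$\gamma_n\Big[1-2Lg(|z_n'|)\Big(\cos2\vartheta-\frac1{1+\delta}\Big)\Big].$$
Since $|z_n'|\le|z_n|+2L\omega(|z_n|)$, this is negative for small $z_n$. So there is $r_*>0$, independent of $n$, such that
$$0<|z_n|\le r_*,\ \ \gamma_n\ge1+\delta\quad\Longrightarrow\quad|z_{n+1}|\ge|z_n|.\tag{3.10}$$
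If instead $\gamma_n\le1+\delta$, then $|z_n'|\le|z_n|$. Since $\alpha_n\le\beta_n$ and $\omega(r)/r^\nu$ is nondecreasing,
$$|z_{n+1}-z_n|\le\gamma_n\big(|1-\gamma_ne^{i\vartheta}|^\nu+\beta_n\big)|z_n|.$$
Therefore
$$\gamma_n\le1+\delta,\ \ \beta_n\le\delta\quad\Longrightarrow\quad|z_{n+1}|\ge\delta|z_n|.\tag{3.11}$$

Fix $N$ with $\beta_N\le\delta$ and $2L\beta_Ng(r_*)\le1$. By continuity we can choose $z_0\ne0$ in $R\mathbb D$ with $|z_n|\le\min\{r_*,r_N\}$ for all $n\le N$. Note that $0<|z_n|\le r_n$ implies $\gamma_n\ge2$. So (3.10) gives $z_N\ne0$.

For $n\ge N$, one of (3.10) and (3.11) always applies, and it is (3.10) when $|z_n|\le r_n$. Hence $|z_{n+1}|\ge\min\{|z_n|,\delta r_n\}$. As $r_n$ is nonincreasing, there is $c\in(0,1)$ with $|z_n|\ge cr_n$ for all $n\ge N$.

Put $H(r)=\sqrt{r\omega(r)}$. By (3.9),
$$\sum_{n\ge N}\alpha_nH(|z_n'|)^2\ge\frac{c^2\sin^2\vartheta}L\sum_{n\ge N}\frac{\alpha_n}{\beta_n}r_n^2=\infty.\tag{3.12}$$
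The only fixed point of $I-\psi_0$ is $0$. So we are done unless $z_n\to0$, which we now assume. Then $z_n'\to0$ as well.

*A third coordinate that drifts.* Fix $\varepsilon>0$ with $8\varepsilon\le L\nu$ and $\varepsilon H(R)^2\le1$. By (3.12), there are successive finite intervals of indices $B_1,B_2,\dots$ with
$$\varepsilon\sum_{n\in B_l}\alpha_nH(|z_n'|)^2\ge2.$$
Take them so far apart that all radii $|z_n|,|z_n'|$ occurring in $B_{l+1}$ are at most $e^{-2}$ times the smallest one occurring in $B_l$. Interpolating linearly in $\log r$, choose $\zeta:(0,\infty)\to[0,\pi/2]$ with
$$|\zeta(r)-\zeta(\tilde r)|\le|\log(r/\tilde r)|,$$
such that $\zeta=0$ on the radii of the even blocks and $\zeta=\pi/2$ on those of the odd blocks.

Set $H_0(z)=H(|z|)\cos\zeta(|z|)$ and $H_1(z)=H(|z|)\sin\zeta(|z|)$, both vanishing at $0$. For $0<\tilde r\le r$ we have
$$0\le H(r)-H(\tilde r)\le\sqrt{g(r)}\,(r-\tilde r),\qquad H(\tilde r)\log(r/\tilde r)\le\sqrt{g(r)}\,(r-\tilde r).$$
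The second estimate uses $H(\tilde r)\le H(r)\sqrt{\tilde r/r}$ and $\sqrt t\log(1/t)\le1-t$ on $(0,1]$. Thus, with $r$ as in (3.8),
$$|H_m(z)-H_m(\tilde z)|\le2\sqrt{g(r)}\,|z-\tilde z|,\qquad m=0,1.\tag{3.13}$$

On $K=[0,1]\times R\mathbb D$ define $\varphi=I-\psi$, where
$$\psi(s,z)=\big(\varepsilon H_0(z)^2s+\varepsilon H_1(z)^2(s-1),\ \psi_0z\big).$$
The first component of $\varphi$ is a convex combination of $s$, $0$ and $1$, so $\varphi(K)\subset K$. By (3.13), $|H_m(z)^2-H_m(\tilde z)^2|\le4\omega(R)|z-\tilde z|$. So $\varphi$ is of class $C^\omega$. Apply the identity
$$(h^2s-\tilde h^2\tilde s)(s-\tilde s)=(hs-\tilde h\tilde s)^2-(h-\tilde h)^2s\tilde s$$
to $s,\tilde s$ and to $s-1,\tilde s-1$. Together with (3.8) and (3.13), it yields
$$\langle\psi(s,z)-\psi(\tilde s,\tilde z),(s-\tilde s,z-\tilde z)\rangle\ge(L\nu-8\varepsilon)g(r)|z-\tilde z|^2\ge0.$$
Hence (Con 1) holds.

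Start Algorithm 3.1 at $(0,z_0)$. Its iterates have the form $(s_n,z_n)$. Let $n\in B_l$, and let $\sigma=0$ for even $l$ and $\sigma=1$ for odd $l$. Then
$$s_{n+1}-\sigma=\Big[1-\alpha_n+\alpha_n\big(1-\varepsilon H(|z_n'|)^2\big)\big(1-\beta_n\varepsilon H(|z_n|)^2\big)\Big](s_n-\sigma).$$
The factor lies in $[0,\,1-\varepsilon\alpha_nH(|z_n'|)^2]$. So the first coordinate is within $e^{-2}$ of $0$ after each even block, and within $e^{-2}$ of $1$ after each odd block. The iteration diverges. □

For $\omega(r)=r^\nu$ we have $\rho(b)=b^{1/(1-\nu)}$, which gives the following.

**Corollary 3.4.** *Let $0<\nu<1$. Assume (Con 2), with $\beta_n>0$ nonincreasing and tending to $0$. Algorithm 3.1 converges to a fixed point for all $\nu$-Hölder mappings satisfying (Con 1), and all starting points, if and only if*
$$\sum_n\alpha_n\beta_n=\infty\qquad\text{and}\qquad\sum_n\alpha_n\beta_n^{(1+\nu)/(1-\nu)}<\infty.$$
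*For $\alpha_n=\beta_n=(n+1)^{-a}$ with $a>0$, this means $\frac{1-\nu}2<a\le\frac12$.*

**Corollary 3.5.** *Let $\omega_0:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega_0(0)=0$ and $\omega_0(r)/r\to\infty$ as $r\to0$. Then there are parameters satisfying (Con 2) and (1.2) for which Algorithm 3.1 fails to converge to a fixed point for some $K\subset\mathbb R^3$, some $\varphi$ of class $C^{\omega_0}$ satisfying (Con 1), and some $x_0\in K$.*

*Proof.* The modulus $\omega(r)=\sqrt{r\,\omega_0(\min\{r,1\})}$ is of Hölder type with $\nu=\frac12$. On bounded intervals it is at most a constant multiple of $\omega_0$. Since $\omega(r)/r\to\infty$ at $0$, its function $\rho$ is positive. For $m=1,2,\dots$ in turn, take $\alpha_n=\beta_n=1/m$ on a block of at least $m^2+\rho(1/m)^{-2}$ steps. Then (1.2) holds, and Theorem 3.3(ii) applies. □

For comparison, we record what happens with the rule (3.2)–(3.3) of [12].

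**Algorithm 3.6.** *Fix $\delta_1,\epsilon\in(0,1)$ and $0<\delta<(1-\delta_1)/2$. In (1.1), let $\beta_n$ be the largest of the numbers $\delta,\delta\epsilon,\delta\epsilon^2,\dots$ for which*
$$\|\varphi(x_n)-\varphi(y_n)\|^2\le\delta_1\|x_n-\varphi(x_n)\|^2,$$
*and let $\alpha_n=\beta_n/2$.*

**Proposition 3.7.** *Under (Con 1), Algorithm 3.6 converges to a fixed point from every $x_0\in K$.*

*Proof.* The search ends by continuity. Put $R_n=\|x_n-\varphi(x_n)\|$. As in [12], Lemma 2.1 gives
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tfrac12(1-2\delta-\delta_1)\beta_n^2R_n^2,\qquad p\in Fix(\varphi).$$
If $\inf R_n>0$, then uniform continuity on $K$ gives $\inf\beta_n>0$, which contradicts this inequality. So some iterate or cluster point is a fixed point, and the inequality forces convergence to it. □

**Remark 3.8.** The choice $\alpha_n=\beta_n=(n+1)^{-1/2}$ works for every Hölder mapping satisfying (Con 1), by Corollary 3.4. It fails for some continuous one, by Theorem 3.2. For such borderline parameters our counterexample is infinite-dimensional, and we do not decide whether a finite-dimensional one always exists.
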